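# The Limits of Ordering-based Approaches: Causal Structure Learning with Unobserved Variables Takes $2^{\Theta(n^2)}$ Time under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordering-based methods replace a search over $2^{\Theta(n^2)}$ graphs by a search over $n!$ orders. When all $n$ variables are observed, dynamic programming completes this search in time $2^{O(n)}$. We show that this saving is lost in the presence of unobserved variables. Under the exponential time hypothesis (ETH), no algorithm finds a sparsest or a BIC-optimal maximal ancestral graph (MAG) for Gaussian data in time $2^{o(n^2)}$, even when it is given the skeleton and a causal order. Thus, enumerating all graphs is optimal up to the constant in the exponent. The obstacle does not depend on the choice of a score. Under randomized ETH, faithful and well-conditioned models of degree $\Delta\le n/\log n$ that are identifiable from polynomially many samples cannot be learned, even approximately, in time $2^{o(n\Delta/\log n)}$. Without any complexity assumption, we prove that a Markov decision process that optimizes imset scores over MAGs has size $2^{\Omega(n^2)}$. Finally, we show that an order together with the list of confounded pairs does suffice to recover a sparsest MAG.

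## 1 Introduction

Causal structure learning seeks to recover a causal graph, up to its Markov equivalence class (MEC), from samples of $n$ observed variables. The graph is a directed acyclic graph (DAG) when no variable is hidden, and a maximal ancestral graph (MAG) otherwise.

There are $2^{\Theta(n^2)}$ graphs of either kind, but DAGs never have to be enumerated. Once an order is fixed, each variable chooses its parents separately, so it suffices to search over orders (Teyssier and Koller 2005; Raskutti and Uhler 2018). This takes time $2^{O(n)}$ on every dataset (Koivisto and Sood 2004; Silander and Myllymäki 2006).

Mokhtarian et al. (2023) brought this approach to MAGs. Their first stage finds a *removable order* (r-order), for instance by value iteration in a Markov decision process (MDP) with $2^n$ states. Their second stage recovers the skeleton from the order and orients it. The method is correct when the distribution is faithful and the sample is large enough to decide all conditional independence (CI) relations. That sample size can be enormous (Uhler et al. 2013), and ordering-based methods for DAGs do not need it.

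We ask whether orders, or any other device, can give MAGs the full guarantee that they give DAGs. The answer is no, and the difficulty lies in the second stage (Table 1).

| Task | DAGs | MAGs, given the skeleton and a causal order |
|---|---|---|
| Sparsest or BIC-optimal graph | $2^{O(n)}$ | not in $2^{o(n^2)}$ |
| Learning when $2^{O(n^\delta)}$ samples suffice, $0<\delta<1$ | $2^{O(n)}$ | not in $2^{o(n^2)}$ |
| Learning when $\mathrm{poly}(n)$ samples suffice, degree $\Delta\le n/\log n$ | $2^{O(n)}$; polynomial given a causal order | not in $2^{o(n\Delta/\log n)}$ |
| Size of an MDP for imset scores | at most $n3^{n-1}$ | $2^{\Omega(n^2)}$ |

*Table 1: The first three lower bounds assume ETH or its randomized version. The last is unconditional.*

The contributions of this paper are the following.

1. We prove that neither the sparsest MAG nor the BIC-optimal MAG can be computed in time $2^{o(n^2)}$ under ETH (Theorem 1).
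2. We extend this to every estimator of the MEC of a faithful model, including estimators that may get a vanishing fraction of the edges wrong. For sparse graphs, the exponent is the number of edges up to logarithmic factors (Theorem 2).
3. We prove unconditionally that MDP and linear programming formulations for imset scores need size $2^{\Omega(n^2)}$ (Theorem 3).
4. We give an algorithm that runs in time $2^{O((n+h)\log n)}$ when a sparsest MAG has at most $h$ bidirected edges, however many directed edges it has (Theorem 4).

### Related Work

Learning an optimal DAG is NP-hard (Chickering, Heckerman, and Meek 2004), so NP-hardness cannot measure the additional cost of hidden variables. With a faithful CI oracle, MAGs of bounded degree can be learned in polynomial time (Claassen, Mooij, and Heskes 2013). Theorem 2 shows that this fails when the oracle is replaced by a sample that merely suffices to identify the MEC.

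The closest formulation to ours is that of Bernstein et al. (2020), who find a sparsest MAG by searching over the $2^{\Theta(n^2)}$ partial orders under a restricted faithfulness assumption. Sparsest Gaussian representations with hidden confounding are also studied by Asiaee et al. (2026). Exact solvers use branch and bound (Rantanen, Hyttinen, and Järvisalo 2021) or integer programming (Chen, Dash, and Gao 2021; Kook and Mogensen 2026). We know of no earlier lower bound that excludes a $2^{O(n)}$-time algorithm for the problems considered here.

Outside causal discovery, Kowalik and Socała (2018) excluded time $2^{o(n^2)}$ for list edge coloring. Our intermediate problem is a weighted form of the intersection pattern problem of Chvátal (1980). Our reduction uses the routing networks of Beneš (1965) and the digit encoding familiar from Subset Sum. Theorem 3 applies the method of Yannakakis (1991) and Fiorini et al. (2015), with a bound of Kaibel and Weltge (2015).

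## 2 Preliminary and Problem Description

Let $\mathbf V$ be a set of $n$ variables. A *mixed graph* $\mathcal G$ has at most one edge, directed or bidirected, between any two variables. We write $|\mathcal G|$ for its number of edges and $\mathit{Pa}(X)$ for the parents of $X$. Its *skeleton* is the underlying undirected graph. Each variable counts as its own ancestor.

An interior vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it. A set $\mathbf A$ *blocks* a path if it contains a non-collider of the path, or if some collider is not an ancestor of $\mathbf A$. It *m-separates* $X,Y\notin\mathbf A$ if it blocks all paths between them. A graph is *ancestral* if it has no directed cycle and no bidirected edge joins a variable to one of its ancestors. It is a *MAG* if, moreover, any two non-neighbors can be m-separated. The MEC $[\mathcal G]$ consists of the MAGs with the same m-separations as $\mathcal G$.

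Following the convention of Mokhtarian et al. (2023), a *causal order* (c-order) lists each variable before its parents. We use this term for MAGs as well. An *r-order* is an order in which the variables can be deleted one by one without changing the m-separations among those that remain. Every c-order is an r-order, because a childless variable can always be deleted in this way.

We identify a centered Gaussian distribution with its positive definite covariance matrix $\Sigma$. Partial covariances and correlations are denoted by $\Sigma_{XY\cdot\mathbf A}$ and $\rho_{XY\cdot\mathbf A}$. The *violation* of $\mathcal G$ is
$$\nu(\Sigma,\mathcal G)=\max\{|\rho_{XY\cdot \mathbf A}|:\ \mathbf A\text{ m-separates }X,Y\text{ in }\mathcal G\},$$
with $\max\varnothing=0$. We call $\mathcal G$ an *I-map* of $\Sigma$ if its violation is zero. We call $\Sigma$ *faithful* to $\mathcal G$ if its CIs are exactly the m-separations of $\mathcal G$.

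For an ancestral graph, let $\mathcal N(\mathcal G)$ be the set of covariance matrices of linear models $X=\sum_{P\in \mathit{Pa}(X)}\beta_{XP}P+e_X$ in which the errors of distinct variables are uncorrelated unless a bidirected edge joins them. We use three facts from Richardson and Spirtes (2002).

- **(F1)** If $\Sigma\in\mathcal N(\mathcal G)$, then $\mathcal G$ is an I-map of $\Sigma$. The converse holds for MAGs.
- **(F2)** For a MAG $\mathcal G$, some member of $\mathcal N(\mathcal G)$ is faithful to $\mathcal G$. Since each CI is a polynomial condition on the parameters, the faithful members are dense.
- **(F3)** Two non-neighbors in an ancestral graph can be m-separated unless they are joined by a path whose interior vertices are all colliders and ancestors of an endpoint. Adding a bidirected edge for each inseparable pair gives a MAG with the same m-separations. This *completion* is computable in polynomial time.

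Let $D(\Sigma,\mathcal G)=\inf_{\Sigma'\in\mathcal N(\mathcal G)}\mathrm{KL}(\Sigma\,\|\,\Sigma')$. If $X$ and $Y$ are independent given $\mathbf A$ under $\Sigma'$, the divergence is at least their conditional mutual information under $\Sigma$, which is $-\frac12\ln(1-\rho_{XY\cdot\mathbf A}^2)$. Hence
$$D(\Sigma,\mathcal G)\ge \nu(\Sigma,\mathcal G)^2/2. \tag{1}$$

ETH states that, for some $\eta>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\eta v})$. Randomized ETH states the same for bounded-error algorithms. We write $\log$ for the binary logarithm.

### Problem Description

We consider three forms of structure learning.

**Problem 1 (sparsest I-map).** Given a rational $\Sigma$, find a MAG with the fewest edges among the I-maps of $\Sigma$.

**Problem 2 (BIC).** Given $N$ rational data points with positive definite sample covariance $S$, find a MAG with the best Gaussian Bayesian information criterion. Equivalently, minimize $N\cdot D(S,\mathcal G)+\frac12|\mathcal G|\ln N$.

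The third problem leaves the choice of method open. It only promises that the true MEC fits visibly better than its competitors.

**Definition 1 ($\gamma$-identifiable model).** A pair $(\mathcal G,\Sigma)$ is *$\gamma$-identifiable*, where $0<\gamma\le1$, if $\Sigma$ is faithful to the MAG $\mathcal G$, its eigenvalues lie in $[1/2,2]$, and $\nu(\Sigma,\mathcal G')\ge\gamma$ for every MAG $\mathcal G'\notin[\mathcal G]$ with $|\mathcal G'|\le|\mathcal G|$.

**Problem 3 (learning from samples).** Given $\gamma$ and access to i.i.d. samples from a $\gamma$-identifiable model, find a member of $[\mathcal G]$ with probability at least $2/3$.

A learner may read as many samples and digits as its running time allows. For Problems 1 and 2, we omit factors polynomial in the input length from running times.

## 3 Ordering-based Methods: DAGs vs MAGs

We first record the upper bounds against which our results should be compared. They follow from standard arguments. All proofs are given in the appendix.

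**Proposition 1.**

1. *Problem 1 can be solved in time $2^{O(n^2)}$. For MAGs of degree at most $\Delta\ge1$, Problem 3 can be solved with $\mathrm{poly}(n/\gamma)$ samples in time $2^{O(\min\{n^2,\,n\Delta\log n\})}\mathrm{poly}(1/\gamma)$. If the skeleton is given, the exponent drops to $O(n\Delta)$.*
2. *For DAGs, Problems 1 and 2 can be solved in time $2^{O(n)}$, and Problem 3 with $\mathrm{poly}(n/\gamma)$ samples in time $2^{O(n)}\mathrm{poly}(1/\gamma)$. If a c-order is given, Problem 3 takes time $\mathrm{poly}(n/\gamma)$.*

For DAGs, an order determines a unique minimal I-map. For MAGs it does not. Take four variables of unit variance with
$$\Sigma_{Z_1Z_2}=0,\qquad \Sigma_{XZ_i}=\Sigma_{YZ_i}=\varepsilon,\qquad \Sigma_{XY}=\varepsilon^2,$$
where $\varepsilon>0$ is small. Then $X$ and $Y$ are independent given either $Z_i$, but dependent given both or neither. One I-map consists of $X\leftarrow Z_1\to Y$ and $X\leftrightarrow Z_2\leftrightarrow Y$. Another exchanges $Z_1$ and $Z_2$. The covariance says how many common neighbors are colliders, but not which ones. Quadratically many such choices can be made independently.

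**Proposition 2.** *For every $n\ge10$, some Gaussian distribution on $n$ variables has $2^{\lfloor n/10\rfloor^2}$ pairwise non-equivalent sparsest I-maps, all with the same skeleton and a common c-order.*

## 4 Hardness of the Second Stage

In this section, we make these choices interact. We first translate a system of quadratic equations into a covariance matrix. We then pack a formula with $\Theta(n^2)$ clauses into such a system.

### From Equations to a Covariance Matrix

**Definition 2 (overlap system).** An *overlap system* has a set of rows, a set of columns, and a set of row–column pairs called *cells*, with at least one cell in every row. Each cell $(X,Z)$ has a rational weight with $1\le|w_{XZ}|\le3$, and $w_{XZ}=0$ elsewhere. For a set $\mathbf F$ of pairs of distinct rows, the system prescribes the equations
$$\sum_Z w_{XZ}w_{YZ}\,b_{XZ}b_{YZ}=\theta_{XY}\qquad(\{X,Y\}\in\mathbf F), \tag{2}$$
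with rational targets $|\theta_{XY}|\le\sum_Z|w_{XZ}w_{YZ}|$. Rows with no common column always form a pair in $\mathbf F$, with the trivial equation $0=0$. A *solution* is an assignment $b$ of bits to the cells that satisfies (2). The system has *gap* $g\in(0,1]$ if, for every $b$, each violated equation is violated by at least $g$.

Let $\mathbf V$ consist of the rows, the columns, and one further variable $Q_X$ for each row $X$. The *graph of the system*, denoted by $\mathcal H$, has an edge for each cell, for each pair $\{Q_X,X\}$, and for each pair of rows outside $\mathbf F$. Edges of the last two kinds have weight $1$.

Let $\Delta$ be an upper bound on the degrees of $\mathcal H$, and let $\varepsilon$ be the power of two in $(\frac1{96\Delta},\frac1{48\Delta}]$. Define
$$\Sigma_{UW}=\begin{cases}1&U=W,\\ \varepsilon\, w_{UW}&\{U,W\}\text{ is an edge of }\mathcal H,\\ \varepsilon^2\big(\sum_Zw_{UZ}w_{WZ}-\theta_{UW}\big)&\{U,W\}\in\mathbf F,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$
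Computing this matrix does not require knowing a solution.

A mixed graph is *layered* if its skeleton is $\mathcal H$ and every edge at a row has an arrowhead at that row. It *encodes* the assignment with $b_{XZ}=1$ when $Z\leftrightarrow X$ and $b_{XZ}=0$ when $Z\to X$. Any order that lists the rows first is a c-order of all layered graphs.

**Lemma 1.** *For an overlap system with gap $g$, the following hold.*

1. *The eigenvalues of $\Sigma$ lie in $[\frac{11}{12},\frac{13}{12}]$. Neighbors $U,W$ in $\mathcal H$ satisfy $|\rho_{UW\cdot\mathbf A}|\ge\varepsilon/2$ for every $\mathbf A$.*
2. *Layered graphs are MAGs, and those that encode the same $b$ are Markov equivalent. If $b$ is a solution, they are I-maps of $\Sigma$.*
3. *If a MAG $\mathcal G$ has $|\mathcal G|\le|\mathcal H|$ and is not a layered graph encoding a solution, then $\nu(\Sigma,\mathcal G)\ge g\varepsilon^2/2$.*

### From a Formula to Equations

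In the next lemma, $k$ controls the degree and $s$ controls the numerical precision.

**Lemma 2.** *There is an integer constant $\kappa$ with the following property. Let $\varphi$ be a 3-CNF formula with $m$ clauses. Let $s,k,M$ be powers of two with $2\le s\le k$, $k\ge4$, and $M\ge\max\{k^2,\kappa m\}$. Put*
$$t=\log(M/k^2)+2\lceil\log k/\log s\rceil .$$
*In time $\mathrm{poly}(M)$ one can construct an overlap system and $t$ disjoint lists of cells such that:*

1. *$\mathcal H$ has at most $\kappa tM/k$ vertices and degree at most $\kappa k$;*
2. *all weights and targets are multiples of $4^{-s}$, and the gap is $4^{-s}$;*
3. *the solutions are in bijection with the satisfying assignments of $\varphi$, and in any solution each list spells out the corresponding assignment.*

With $s=k$ and $M=k^2$, a formula with $m$ clauses needs only $O(\sqrt m)$ random variables.

### Optimizing a Score

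**Theorem 1.** *Under ETH, neither Problem 1 nor Problem 2 can be solved in time $2^{o(n^2)}$. This holds for inputs of length $\mathrm{poly}(n)$, and even if the skeleton and a c-order of an optimal MAG are given.*

In particular, an exact method cannot consist of trying all $n!$ orders and spending $2^{O(n\log n)}$ time on each, whatever notion of order it uses.

### Learning from Samples

The instances behind Theorem 1 use exact cancellations between $O(n)$-bit numbers. The next theorem concerns faithful models, and its second part needs only inverse-polynomial accuracy.

We say that a learner *succeeds approximately* on models of degree at most $\Delta$ if, with probability at least $2/3$, it returns a mixed graph that differs from some member of $[\mathcal G]$ on $o(n\Delta)$ pairs of variables. The error bound is uniform over the models. The learner is given the skeleton and a c-order of $\mathcal G$.

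**Theorem 2.** *Assume randomized ETH.*

1. *Let $0<\delta<1$ and $\Delta=n$. No learner with running time $2^{o(n^2)}$ succeeds approximately on all $2^{-n^\delta}$-identifiable models.*
2. *There are constants $c,\Delta_0>0$ such that the following holds. Let $\Delta(n)$ be computable in time $\mathrm{poly}(n)$, with $\Delta_0\le\Delta(n)\le n/\log n$ and $\Delta(n+1)\le2\Delta(n)$ for large $n$. No learner with running time $2^{o(n\Delta/\log n)}$ succeeds approximately on all $(c/\Delta^2)$-identifiable models of degree at most $\Delta$.*

By Proposition 1, the first part is tight, and the second is tight up to a factor $\log n$ in the exponent. Polynomially many samples identify every model in the second part. Yet these models cannot be learned in polynomial time at constant degree, in time $2^{O(n)}$ once $\Delta=\omega(\log n)$, or in time $(n!)^{O(1)}$ once $\Delta=\omega(\log^2n)$.

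**Remark 1.** The hard models have no weak edges, since neighbors have partial correlation $\Omega(1/\Delta)$ in absolute value given any set. However, a pair of non-neighbors can have many sets that almost separate it. The orientation rules of Zhang (2008) may use any separating set when the CI tests are exact. Here, the sets must be chosen consistently with one another, and this choice is hard.

## 5 Reinforcement Learning Formulations

Next, we ask whether the MDP of Mokhtarian et al. (2023) can be enlarged so that value iteration optimizes general scores over MAGs.

For $\mathbf S\subseteq\mathbf V$, let $c_{\mathcal G}(\mathbf S)=0$ if two members of $\mathbf S$ are m-separated by a set containing all its other members. Otherwise, let $c_{\mathcal G}(\mathbf S)=1$. This vector is the *characteristic imset*, and it determines the MEC (Hu and Evans 2022, Theorem 3.2 and Proposition 3.6). An *imset score* is a function
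$$r(\mathcal G)=\sum_{\mathbf S}r_{\mathbf S}\,c_{\mathcal G}(\mathbf S).$$
Examples include the number of edges, the entropy-based score built from the "standard" imset of Hu and Evans, and all decomposable score-equivalent scores for DAGs (Studený, Hemmecke, and Lindner 2010).

**Definition 3 (representation).** A finite acyclic MDP, with a fixed initial state and fixed transition probabilities, *represents* a class of graphs if one can attach a policy to each graph $\mathcal G$, and rewards to each imset score $r$, such that:

1. the policy of $\mathcal G$ has expected total reward $r(\mathcal G)$;
2. the optimal value is the maximum of $r$ over the class.

Its *size* is its number of state–action pairs.

The rewards may depend on $r$ in any way, and the cost of computing them is ignored. The definition is modeled on that of Braun, Pokutta, and Zink (2015) for linear programs.

**Theorem 3.** *The DAGs on $n$ variables are represented by an MDP of size $n3^{n-1}$. Every MDP that represents the MAGs on $n$ variables has size at least $(3/2)^{\lfloor n/8\rfloor^2}-1$. This holds already for the MAGs with a suitable fixed skeleton and c-order. Moreover, every linear extended formulation of the convex hull of the characteristic imsets of MAGs has $2^{\Omega(n^2)}$ inequalities.*

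## 6 What an Order Leaves Out

The information missing from an order is the set of confounded pairs. Once that set is supplied, the directed edges can be found by regression.

**Theorem 4.** *Given a rational $\Sigma$ and an integer $h\ge0$, one can find in time $2^{O((n+h)\log n)}$ a MAG that is an I-map of $\Sigma$ and has no more edges than any such MAG with at most $h$ bidirected edges.*

No faithfulness assumption is needed. When a sparsest MAG has $O(n)$ bidirected edges, Problem 1 therefore takes time $2^{O(n\log n)}$, as a search over orders does. By Theorem 1, the bound cannot be improved to $2^{o(h)+O(n\log n)}$ under ETH.

## 7 Conclusion, Limitations, Future work

Under ETH, unobserved variables raise the worst-case exponent of structure learning from $O(n)$ to $\Theta(n^2)$, and knowing an order does not lower it.

These are worst-case results. The hard models contain cancellations or near-cancellations, so the theorems do not contradict guarantees proved for a faithful CI oracle or under strong faithfulness. They do not predict the performance of heuristics on typical data. Theorem 3 concerns imset scores, whereas the Gaussian likelihood is covered only by the conditional Theorem 1. We leave open whether the factor $\log n$ in the second part of Theorem 2 can be removed, and whether time $2^{O(n)}$ is possible when there are $O(n)$ bidirected edges.

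# Appendix

## A Construction of the Overlap System

This section proves Lemma 2. Section A.1 puts the formula in a normal form, Section A.2 rewrites it as operations on $k\times k$ matrices, and Section A.3 implements these operations by equations of the form (2).

### A.1 A Normal Form

Compute $\varphi$ by a circuit of $O(m)$ two-input NAND gates that reads every variable occurring in $\varphi$. Divide the positions of a vector $y\in\{0,1\}^M$ into consecutive quadruples. Give each gate a quadruple $(y_1,y_2,y_3,y_4)$ and the equation
$$y_1+y_2+2y_3-y_4=2.$$
For each $(y_1,y_2)$ this has exactly one solution, and in it $y_3=\mathrm{NAND}(y_1,y_2)$. Give the remaining quadruples the same equation with right side $4$, whose only solution is $(1,1,1,0)$. For large $\kappa$, at least one quadruple remains.

In the quadruple of a gate, label the first two positions by its inputs and the third by the gate itself. Label the first position of one remaining quadruple by the output gate. Let $\tau$ be a permutation that cycles through the positions of each label and fixes the unlabeled positions. The satisfying assignments of $\varphi$ are then in bijection with the vectors $y$ that satisfy the quadruple equations and
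$$y_{\tau(p)}=y_p\quad\text{for all positions }p. \tag{4}$$

### A.2 Routing

Write a position as $(a,i,j)\in[M/k^2]\times[k]\times[k]$, so that a quadruple consists of four consecutive values of $j$. Split $a$ into single bits. Split each of $i$ and $j$ into $\lceil\log k/\log s\rceil$ digits of at most $\log s$ bits. A position now has $t\ge2$ digits.

We factor $\tau=\tau_T\circ\dots\circ\tau_1$, where $T=2t-1$ and each $\tau_\ell$ is a permutation that changes only one designated digit. The classical argument is as follows. Write a position as $(d,r)$, where the first digit $d$ has $q$ values. Form a bipartite multigraph with an edge from $r$ to $r'$ whenever $\tau(d,r)=(d',r')$. It is $q$-regular, so its edges can be properly colored with $q$ colors in polynomial time. First replace $d$ by the color of its edge. Then move $r$ to $r'$, recursively and in parallel for all colors. Finally, replace the color by $d'$.

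Introduce vectors $y^0,\dots,y^{T-1}$, with $y^0=y$ and with $y^T$ another name for $y^0$. Condition (4) is equivalent to
$$y^\ell_{\tau_\ell(p)}=y^{\ell-1}_p\qquad(1\le\ell\le T), \tag{5}$$
and the new vectors are determined by $y$. Call each $k\times k$ matrix $(y^\ell_{a,i,j})_{i,j}$ a *sheet*. We group the constraints into two kinds of *operations*.

- A *gate operation* takes a sheet of $y^0$ and imposes the quadruple equations in each of its rows.
- A *switch operation* imposes a part of (5). If $\tau_\ell$ changes a digit of $j$, it takes sheet $a$ of $y^{\ell-1}$ and of $y^\ell$. If $\tau_\ell$ changes a digit of $i$, it takes their transposes. If $\tau_\ell$ changes a bit of $a$, it takes sheets $a$ and $a'$ of both vectors, where $a'$ differs from $a$ in that bit.

Place the matrices of a switch operation side by side. Their columns fall into pairs of groups $(I_1,\dots,I_q)$ and $(O_1,\dots,O_q)$, with $q\le s$. In each row, the constraint says that the entry in $O_{\sigma(d)}$ equals the entry in $I_d$ for all $d$. Here $\sigma$ is a known permutation that depends on the row and on the pair of groups.

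There are $O(tM/k^2)$ sheets and operations. Each sheet occurs in at most three operations. Each operation uses at most four sheets, and none of them twice.

### A.3 Modules

For now, we allow *fixed* cells, whose value is required to be $1$. A pair of rows with a common column receives no equation unless we specify one.

A *module* has $k$ rows, called *workers*, and $O(k)$ columns of its own. Every worker has a cell in each of these columns. A *port* is a list of $k$ of the columns in which these cells have weight $1$. The values of these $k^2$ cells form the matrix that the port *displays*.

**Links.** Let $(P_j)$ and $(P'_i)$ be ports of two modules with workers $(X_i)$ and $(X'_j)$, respectively. To *link* them, add fixed cells $(X'_j,P_j)$ of weight $1$ and fixed cells $(X_i,P'_i)$ of weight $-1$. Give each pair $\{X_i,X'_j\}$ the target $0$.

Suppose that the links form a simple triangle-free graph on the modules. Then the only common columns of $X_i$ and $X'_j$ are $P_j$ and $P'_i$, and their equation reads
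$$b_{X_iP_j}-b_{X'_jP'_i}=0.$$
Thus, linked ports display transposed matrices.

For each sheet, create two linked *storage modules* with one port each. They display the sheet and its transpose. For each operation, create a module with a separate port for each of its matrices. Link that port to the storage module displaying the transpose of the required matrix.

The resulting link graph is simple and has degree at most four. It has no triangle, because operation modules are not linked to each other and none is linked to both storage modules of a sheet.

**Checkers.** A *checker* is a further row whose cells are all fixed and lie in the columns of one operation module. It has an equation with each worker of that module. This equation is linear in the worker's bits.

For a gate operation, use one checker for each quadruple of columns, with weights $1,1,2,-1$. Its target with each worker is $2$ or $4$, as required.

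For a pair of groups in a switch operation, add columns $J_1,\dots,J_q$ to the module and put
$$\alpha_d=1+2^{-d},\qquad\alpha'_d=1+2^{-q-d}.$$
Add a checker with weights $\alpha_d$ in $I_d$, $\alpha'_d$ in $O_d$, and $-1$ in $J_d$. A worker whose row has permutation $\sigma$ gets weight $\alpha_d+\alpha'_{\sigma(d)}\in[2,3]$ in $J_d$, and its target with the checker is $0$. If its bits in $I_d,O_d,J_d$ are $u_d,v_d,z_d$, the equation is
$$\sum_d\alpha_du_d+\sum_d\alpha'_dv_d=\sum_d(\alpha_d+\alpha'_{\sigma(d)})z_d .$$
Comparing the binary digits of the fractional parts gives $u_d=z_d=v_{\sigma(d)}$ for all $d$. Conversely, these equalities imply the equation.

**Enforcing the fixed cells.** For each row $X$ with fixed cells, add a row $X^\circ$. For each fixed cell $(X,Z)$, give $X^\circ$ a cell of weight $\operatorname{sign}(w_{XZ})$ in column $Z$. The target of $\{X,X^\circ\}$ is the sum of $|w_{XZ}|$ over these cells. All coefficients of this equation are positive, so it holds exactly when all the bits involved equal $1$.

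### A.4 Proof of Lemma 2

Each module contributes $O(k)$ vertices, so $\mathcal H$ has $O(tM/k)$ vertices. Each row has cells in at most five modules, and the columns of a module meet $O(k)$ rows in total. Since adjacent rows share a column, $\mathcal H$ has degree $O(k)$.

The weights and targets satisfy Definition 2 and are multiples of $4^{-s}$. In each product of weights that appears in an equation, one factor is an integer. Hence the gap is $4^{-s}$.

Every cell is either forced to equal $1$ or forced to equal an entry of a sheet. The remaining equations are exactly (5) and the quadruple equations. This gives the bijection. Finally, each of $y^0,\dots,y^{t-1}$ is a known permutation of $y$. Selecting in each of them one storage cell for every variable of $\varphi$ gives the $t$ lists. ∎

## B Technical Proofs

### Proof of Lemma 1

**Part 1.** Write $\Sigma=I+E$. For $\{X,Y\}\in\mathbf F$, we have
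$$|E_{XY}|\le2\varepsilon^2\sum_Z|w_{XZ}w_{YZ}|\le18\Delta\varepsilon^2\le\varepsilon.$$
For fixed $X$, these entries have absolute sum at most $18\Delta^2\varepsilon^2\le\Delta\varepsilon$. Thus, all entries of $E$ are at most $3\varepsilon$ in absolute value, and its absolute row sums are at most $4\Delta\varepsilon\le1/12$. This gives the eigenvalue bounds.

By the Neumann series, the absolute row sums of $\Sigma_{\mathbf{AA}}^{-1}$ are at most $2$. Hence, for all $U,W$ and $\mathbf A$,
$$|E_{U\mathbf A}\Sigma_{\mathbf{AA}}^{-1}E_{\mathbf AW}|\le4\Delta\varepsilon\cdot2\cdot3\varepsilon\le\varepsilon/2. \tag{6}$$
For neighbors $U,W\notin\mathbf A$, this gives $|\Sigma_{UW\cdot\mathbf A}|\ge\varepsilon/2$. All conditional variances are at most $1$, so a partial correlation is at least as large in absolute value as the corresponding partial covariance.

**Part 2.** In a layered graph, rows have no children and the other variables have no parents. A path with a row in its interior is therefore blocked by any set that contains no row. In particular, the empty set m-separates two non-neighbors unless both are rows.

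For $\{X,Y\}\in\mathbf F$, let $\mathbf A=\mathit{Pa}(X)\cup \mathit{Pa}(Y)$. Only paths $(X,Z,Y)$ through a column remain to be checked. If $Z$ is a non-collider, then $Z\in\mathbf A$. If $Z$ is a collider, then it is neither in $\mathbf A$ nor an ancestor of a member of $\mathbf A$. Thus $\mathbf A$ m-separates $X$ and $Y$, and the graph is a MAG.

Two layered graphs that encode the same $b$ differ only in the marks at the variables $Q_X$. These variables are never interior to a path, so the graphs are Markov equivalent.

The variables other than rows are uncorrelated and have unit variance. A common column $Z$ of $X$ and $Y$ lies in $\mathbf A$ exactly when $b_{XZ}b_{YZ}=0$. Therefore,
$$\Sigma_{XY\cdot\mathbf A}=\Sigma_{XY}-\sum_{P\in\mathbf A}\Sigma_{XP}\Sigma_{YP}=\varepsilon^2\Big(\sum_Zw_{XZ}w_{YZ}b_{XZ}b_{YZ}-\theta_{XY}\Big). \tag{7}$$

Define $e_U=U-\sum_{P\in \mathit{Pa}(U)}\Sigma_{UP}P$ for every variable $U$. If $X$ is a row and $Z$ is not, then $e_X$ and $e_Z=Z$ are uncorrelated unless $X\leftrightarrow Z$. For $\{X,Y\}\in\mathbf F$, expanding $\mathrm{Cov}(e_X,e_Y)$ gives the middle expression in (7), which vanishes if $b$ is a solution. In that case $\Sigma\in\mathcal N(\mathcal G)$, and (F1) applies.

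**Part 3.** If $\mathcal G$ omits an edge of $\mathcal H$, then some set m-separates its endpoints, and Part 1 gives $\nu\ge\varepsilon/2$. Otherwise, the skeleton of $\mathcal G$ is $\mathcal H$.

Suppose $\mathcal G$ is not layered. Then some row $X$ has an edge without an arrowhead at $X$, so $X$ is a non-collider on some path $(Q_X,X,W)$. The non-neighbors $Q_X$ and $W$ are m-separated by a set $\mathbf A$, which must contain $X$. The variable $Q_X$ is correlated only with $X$. Using $\Sigma_{\mathbf{AA}}^{-1}=I-E_{\mathbf{AA}}\Sigma_{\mathbf{AA}}^{-1}$, we obtain
$$\Sigma_{Q_XW\cdot\mathbf A}=-\varepsilon\big(E_{XW}-E_{X\mathbf A}\Sigma_{\mathbf{AA}}^{-1}E_{\mathbf AW}\big).$$
By (6), this has absolute value at least $\varepsilon^2/2$.

Finally, if $\mathcal G$ is layered but does not encode a solution, then (7) gives $\nu\ge g\varepsilon^2$. ∎

### Proof of Proposition 1

For any small constant $c_0>0$, Gaussian concentration shows that $\mathrm{poly}(n/\gamma)$ samples give $\|S-\Sigma\|_2\le c_0\gamma/n^2$ with probability at least $2/3$. Partial correlations and regression coefficients are normalized entries of inverses of principal submatrices. By the eigenvalue bounds, for small enough $c_0$ they are all estimated within $\gamma/5$. Also,
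$$\mathrm{KL}(S\|\Sigma)=O(n\|S-\Sigma\|_2^2)<\lambda/2,\qquad\text{where }\lambda=\gamma^2/(8n^2).$$

**Part 1.** The violation of a graph can be checked in time $2^{O(n)}$, so enumeration solves Problem 1. For Problem 3, return a sparsest candidate MAG with $\nu(S,\cdot)<\gamma/2$. The true graph qualifies, and no graph outside $[\mathcal G]$ with at most $|\mathcal G|$ edges does. There are $2^{O(\min\{n^2,n\Delta\log n\})}$ candidates, and at most $3^{n\Delta}$ if the skeleton is given.

**Part 2.** For a DAG, $2D(S,\mathcal G')=\sum_X\ln S_{XX\cdot \mathit{Pa}(X)}-\ln\det S$ is decomposable. Dynamic programming over subsets therefore solves Problem 2 (Silander and Myllymäki 2006). It also solves Problem 1 if the cost of placing $X$ before a set is the number of nonzero coefficients in the regression of $X$ on that set.

For Problem 3, minimize $D(S,\mathcal G')+\lambda|\mathcal G'|$ over DAGs. The true graph has value below $\lambda(|\mathcal G|+\frac12)$. A graph with more edges has value at least $\lambda(|\mathcal G|+1)$. By (1), any other graph outside $[\mathcal G]$ has value at least $\gamma^2/8\ge\lambda(|\mathcal G|+1)$.

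Now suppose a c-order is given. Deleting an edge with coefficient $\beta$ from $\mathcal G$ gives a DAG $\mathcal G'\notin[\mathcal G]$. Conditional variances lie in $[1/2,2]$, so
$$\gamma^2/2\le D(\Sigma,\mathcal G')\le\tfrac12\ln(1+4\beta^2)\le2\beta^2.$$
Hence $|\beta|\ge\gamma/2$. It suffices to regress each variable on the later ones and threshold the coefficients at $\gamma/4$. ∎

### Proof of Proposition 2

Let $k=\lfloor n/10\rfloor$. Take two linked storage modules from Section A.3 and enforce their fixed cells. This gives $4k$ rows and $2k$ columns, hence $10k$ variables. Add empty columns to reach $n$ variables.

The system has one solution for each binary $k\times k$ matrix. By Lemma 1, each solution gives a sparsest I-map. The workers $X_i$ and $X'_j$ are non-neighbors, and $P_j$ is a collider between them exactly when $b_{X_iP_j}=1$. Thus $P_j$ belongs to none of their separating sets in that case, and to all of them otherwise. Different solutions therefore give different MECs. ∎

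### Proof of Theorem 1

By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), ETH also holds with the number of clauses in place of the number of variables. Given a formula $\varphi$ with $m$ clauses, let $k\ge4$ be the least power of two with $k^2\ge\kappa m$. Apply Lemma 2 with $s=k$ and $M=k^2$, and form $\Sigma$ by (3) with $\Delta=n$. Then $t=2$, $n=\Theta(\sqrt m)$, and the entries of $\Sigma$ are dyadic rationals with $O(n)$ bits.

**Problem 1.** If $\varphi$ is satisfiable, Lemma 1 shows that the sparsest I-maps are exactly the layered graphs encoding solutions. They have skeleton $\mathcal H$, and an order with the rows first is a c-order of each.

Fix $\eta>0$. Run the supposed algorithm with this skeleton and order for at most $2^{\eta m}$ steps, which is enough when $m$ is large and $\varphi$ is satisfiable. Accept if the output encodes a solution. This decides $\varphi$, and since $\eta$ is arbitrary, it contradicts ETH.

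**Problem 2.** Let $\mathbf 1_U$ denote a coordinate vector. Since $\Sigma$ is diagonally dominant, it is a nonnegative dyadic combination of the matrices $\mathbf 1_U\mathbf 1_U^\top$ and $(\mathbf 1_U\pm\mathbf 1_W)(\mathbf 1_U\pm\mathbf 1_W)^\top$. Each coefficient is a sum of $O(n)$ powers of two, and each power of two is a sum of at most two rational squares. We can therefore compute rational vectors with $\Sigma=\sum_{i=1}^Lv_iv_i^\top$ and $L=O(n^3)$.

Take $n^5$ copies of each of $v_i$ and $-v_i$ as the data. Then $N=2Ln^5$, the sample mean is zero, and $S=\Sigma/L$. This scaling changes neither $D$ nor $\nu$.

Suppose $\varphi$ is satisfiable. A layered graph encoding a solution has objective value $\frac12|\mathcal H|\ln N=O(n^2\log n)$. A MAG that omits an edge of $\mathcal H$ has value at least $N\varepsilon^2/8=\Omega(n^3)$, by (1) and Lemma 1. Every other MAG has value at least $\frac12|\mathcal H|\ln N$, with equality only if it has $|\mathcal H|$ edges and zero violation. For large $n$, the optimal MAGs are thus again the layered graphs encoding solutions, and we conclude as before. ∎

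### Proof of Theorem 2

If uniquely satisfiable 3-CNF formulas on $v$ variables can be solved in randomized time $O(2^{\eta v})$ for every $\eta>0$, then randomized ETH fails (Calabro et al. 2008). For every $\eta>0$, the sparsification lemma writes a 3-CNF formula, in time $2^{\eta v}\mathrm{poly}(v)$, as a disjunction of at most $2^{\eta v}$ such formulas on the same variables, each with $O_\eta(v)$ clauses. If the original formula has exactly one solution, then so does one of these. It therefore suffices to solve uniquely satisfiable formulas with $m$ clauses in randomized time $O(2^{\eta m})$ for every $\eta>0$. Let $\varphi$ be such a formula, with $m$ large.

**Parameters for Part 1.** Choose $k$ and $M=k^2$ as in the proof of Theorem 1. Let $s$ be the largest power of two with $s\le k^{\delta/2}$. Then $t=O(1/\delta)$. Put $n=\Delta=\kappa tk$ and $\gamma=2^{-n^\delta}$.

**Parameters for Part 2.** Put $\Delta_0=8\kappa$, $c=10^{-6}$, $s=2$, and $\gamma=c/\Delta^2$. For each large $n$, let $k$ and then $M$ be the largest powers of two with
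$$k\le\frac{\Delta(n)}{2\kappa},\qquad M\le\frac{nk}{2\kappa\log n}.$$
Then $k\ge4$, and $\Delta\le n/\log n$ implies $k^2\le M$. Moreover, $M=\Theta(n\Delta/\log n)$ and $t=\log M=\Theta(\log n)$, with $t\le2\log n$. Hence $\kappa tM/k\le n$ and $\kappa k\le\Delta$. Choose the least large $n$ for which $M\ge\kappa m$. The growth condition on $\Delta$ gives $M=O(m)$.

**The hard model.** Apply Lemma 2, add empty columns to reach exactly $n$ variables, and form $\Sigma$. In both parts, the learner runs in time $2^{o(M)}$, and for large $m$,
$$M=\Theta(m),\qquad n\Delta=O(tM),\qquad 4^{-s}\varepsilon^2/2\ge2\gamma.$$

Let $\mathcal G$ be a layered graph encoding the unique solution. By Lemma 1, every MAG outside $[\mathcal G]$ with at most $|\mathcal G|$ edges has violation at least $2\gamma$. Every member of $[\mathcal G]$ is an I-map with skeleton $\mathcal H$, so it is layered and encodes the same solution. By (F1), (F2), and continuity, there are matrices $\Sigma'$ arbitrarily close to $\Sigma$ for which $(\mathcal G,\Sigma')$ is $\gamma$-identifiable.

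**The reduction.** Fix $\eta\in(0,1/2)$. For large $m$, the learner takes at most $2^{\eta M}$ steps and is allowed at most $\eta tM$ wrong pairs. Choose $\Sigma'$ so close to $\Sigma$ that the laws of $2^{\eta M}$ samples from the two distributions are within total variation distance $1/100$. The matrix $\Sigma'$ is used only in the analysis.

Give the learner $\mathcal H$, an order with the rows first, and samples from the known matrix $\Sigma$. Stop it after $2^{\eta M}$ steps. The digits it can read can be generated, up to a further total variation error of $1/100$, in time $2^{O(\eta M)}$. With probability at least $3/5$, its output differs from a member of $[\mathcal G]$ on at most $\eta tM$ pairs.

Read a bit from each cell according to whether the output has a bidirected edge there. One of the $t$ disjoint lists in Lemma 2 contains at most $\eta M$ wrong bits. For each list, test all assignments within Hamming distance $\eta M$ of it. The lists have length at most $M$, so the total time is
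$$2^{O(\eta\log(1/\eta))M}\,\mathrm{poly}(M).$$
Repeating the procedure twice finds the satisfying assignment with probability greater than $2/3$. Since $M=O(m)$ and $\eta$ is arbitrary, this contradicts randomized ETH. ∎

### Proof of Theorem 3

**DAGs.** For a DAG and a nonempty set $\mathbf S$, we have $c_{\mathcal G}(\mathbf S)=1$ exactly when some $X\in\mathbf S$ satisfies $\mathbf S\setminus\{X\}\subseteq \mathit{Pa}(X)$ (Studený, Hemmecke, and Lindner 2010; Hu and Evans 2022). Such an $X$ is unique.

Let the states be the sets $\mathbf W\subseteq\mathbf V$, starting at $\mathbf V$. An action removes some $X\in\mathbf W$ and chooses parents $\mathbf P\subseteq\mathbf W\setminus\{X\}$. Its reward is $r_\varnothing/n+\sum_{\mathbf T\subseteq\mathbf P}r_{\mathbf T\cup\{X\}}$. Every trajectory builds a DAG and earns its score, and every DAG arises in this way. There are $n3^{n-1}$ state–action pairs.

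**A family of MAGs.** Let $k=\lfloor n/8\rfloor$, which we may assume is positive, and let $L=k^2$. For $e\in\{1,2\}$ and $i\in[k]$, take variables $X_i^e,Q_i^e,Z_i^e,R_i^e$. The skeleton $\mathcal H$ joins every two $X$-variables and also contains all edges
$$\{Q_i^e,X_i^e\},\qquad\{X_i^e,Z_j^e\},\qquad\{Z_j^e,R_j^e\}.$$
Any remaining variables are isolated. Let $\mathcal F$ be the set of MAGs with skeleton $\mathcal H$ in which every edge at an $X$-variable has an arrowhead there.

For $b\subseteq[k]^2$, let $\mathcal G_b$ have the edges $Z_j^e\to X_i^e$ for $(i,j)\notin b$, with all other edges bidirected. Only $Z$-variables have children, no two of them are adjacent, and directed paths have length at most one. By (F3), $\mathcal G_b$ is a MAG, so it belongs to $\mathcal F$. An order with the $X$-variables first is a c-order of every $\mathcal G_b$.

A pair has imset value $1$ exactly when it is an edge. For a path $(U,X,W)$ with non-adjacent endpoints, $c_{\mathcal G}(\{U,X,W\})=1$ exactly when $X$ is a collider. Let $\psi(\mathcal G)$ be the sum of the following nonnegative terms:

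- $1-c_{\mathcal G}(\{U,W\})$ for each edge of $\mathcal H$;
- $c_{\mathcal G}(\{U,W\})$ for each non-edge of $\mathcal H$;
- $1-c_{\mathcal G}(\{Q_i^e,X_i^e,W\})$ for each $X_i^e$ and each of its neighbors $W\ne Q_i^e$ in $\mathcal H$.

Since $c_{\mathcal G}(\varnothing)=1$, this is an imset score. It vanishes on $\mathcal F$ and is at least $1$ on all other MAGs.

**Products of imset coordinates.** For $p=(i,j)$, put $\mathbf T_p^e=\{X_i^e,Z_j^e,R_j^e\}$, $u_p=c_{\mathcal G}(\mathbf T_p^1)$, and $v_p=c_{\mathcal G}(\mathbf T_p^2)$. We claim that
$$c_{\mathcal G}(\mathbf T_p^1\cup\mathbf T_q^2)=u_pv_q\qquad(\mathcal G\in\mathcal F). \tag{8}$$
If $u_p=v_q=1$, the six variables form a path whose interior vertices are all colliders. No two of them are then m-separated by a set containing the other four.

If $u_p=0$, the other four variables m-separate $R_j^1$ from $X_i^1$. Indeed, any path between them begins with $(R_j^1,Z_j^1,X_{i'}^1)$. If $i'=i$, then $Z_j^1$ is a non-collider in the conditioning set. Otherwise, $X_{i'}^1$ is a childless collider outside that set. The case $v_q=0$ is symmetric, which proves (8).

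For nonempty $a\subseteq[k]^2$, expand
$$\Big(1-\sum_{p\in a}u_p\Big)\Big(1-\sum_{q\in a}v_q\Big)+L\sum_{p\in[k]^2}(u_p+v_p-2u_pv_p)$$
and replace each product $u_pv_q$ by the left side of (8). The resulting imset score is nonnegative on $\mathcal F$. It is a square if $u=v$, and otherwise its two terms are at least $1-L$ and $L$. Adding a large multiple of $\psi$ gives an imset score $f_a$ that is nonnegative on all MAGs and satisfies
$$f_a(\mathcal G_b)=(1-|a\cap b|)^2.$$
Hence the maximum of $-f_a$ is $0$ over any class of MAGs that contains all the $\mathcal G_b$.

**Counting state–action pairs.** Consider an MDP that represents such a class. For a state–action pair $x$, let $\mu_b(x)$ be the probability that the policy of $\mathcal G_b$ uses $x$. Under the rewards for $-f_a$, let $d_a(x)\ge0$ be the optimal value of the state of $x$ minus the optimal value achievable by taking its action. Telescoping the Bellman equations along a trajectory and taking expectations gives
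$$(1-|a\cap b|)^2=\sum_x d_a(x)\,\mu_b(x). \tag{9}$$

For each $x$, consider the pairs $(a,b)$ of disjoint sets with $d_a(x)\mu_b(x)>0$. By (9), any two such pairs $(a,b)$ and $(a',b')$ satisfy $|a\cap b'|\ne1$. Kaibel and Weltge (2015, proof of Theorem 1) show that a family of disjoint pairs of subsets of an $L$-element set with this property has at most $2^L$ members. By (9), these families cover all $3^L-2^L$ disjoint pairs with $a\ne\varnothing$. The size of the MDP is therefore at least $(3/2)^L-1$.

Finally, an extended formulation with $K$ inequalities gives a nonnegative factorization, with at most $K+1$ terms, of the slacks of any family of valid inequalities (Yannakakis 1991; Fiorini et al. 2015). For the inequalities $f_a\ge0$, this is again (9), so $K\ge(3/2)^L-2$. ∎

### Proof of Theorem 4

For an order $\pi$ and a set $\mathbf B$ of at most $h$ pairs, we construct a graph whose bidirected edges are $\mathbf B$. Call $Y$ a *partner* of $X$ if $\{X,Y\}\in\mathbf B$.

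Process the variables from last to first. When $X$ is reached, let $\mathbf A_X$ consist of the already processed variables that have no partner of $X$ among their ancestors in the graph built so far. Regress $X$ on $\mathbf A_X$, and make the variables with nonzero coefficients the parents of $X$. The set $\mathbf A_X$ is closed under taking ancestors and contains no partner of $X$, so the graph remains ancestral.

Keep the graph if the regression residuals are uncorrelated for all pairs outside $\mathbf B$. By (F1) and (F3), its completion is then a MAG and an I-map of $\Sigma$. Return the sparsest completion found. There are at most $n!\,(n^2+1)^h$ choices of $(\pi,\mathbf B)$, and each takes polynomial time.

To prove correctness, let $\mathcal G$ be a MAG that is an I-map of $\Sigma$, with c-order $\pi$ and a set $\mathbf B$ of at most $h$ bidirected edges. By (F1), $\Sigma$ arises from a linear model on $\mathcal G$. Obtain $\mathcal G^-$ by deleting the directed edges with coefficient zero. We show by induction that the choice $(\pi,\mathbf B)$ produces $\mathcal G^-$.

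When $X$ is reached, $\mathbf A_X$ contains its parents in $\mathcal G^-$, because $\mathcal G^-$ is ancestral. Every variable in $\mathbf A_X$ is a linear combination of errors $e_Y$ with $Y\in\mathbf A_X$. None of these $Y$ is a partner of $X$, so $e_X$ is uncorrelated with $\mathbf A_X$. The regression therefore returns the coefficients of the model, and its residual is $e_X$. This completes the induction and shows that $\mathcal G^-$ is kept.

Every m-separation of $\mathcal G$ holds in its subgraph $\mathcal G^-$. Hence non-neighbors in $\mathcal G$ remain non-neighbors in the completion of $\mathcal G^-$, which thus has at most $|\mathcal G|$ edges. ∎
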